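\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\BB}{\mathbb B}
\newcommand{\U}{\mathcal U}
\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathcal A}
\newcommand{\Aopt}{\mathcal A_{\mathrm{opt}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\title{The Price of Scoring Each Class Separately\\ under Moment Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
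\maketitle

\begin{abstract}
The optimistic score ratio classifier scores an observation against the moment ambiguity set of each class and compares the two scores. We determine how much its worst-case error can be lowered by changing the score. Suppose that two classes in $\R^d$ have known means and covariances and that their minimax error is at most $\eps$. The optimistic classifier then errs with probability at most $d\eps/(1-\eps)$. We prove that every procedure that compares class-wise scores, however these are designed, has worst-case error at least $\min\{1,(d-1)\eps\}$ over such pairs. Tuning the threshold to the pair gains only a constant: it lowers the loss of the optimistic classifier to a factor $d/8+O(\sqrt d)$, and every score still loses a factor of order $d$. Over moment divergence balls of radius $\rho$, as $\eps\downarrow0$, the unavoidable factor is of order $1+de^{-\rho}$, and the optimistic classifier is within a factor $d/(d-1)$ of the best procedure with a fixed threshold.
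\end{abstract}

\section{Introduction}\label{sec:intro}

We study binary classification when each class-conditional distribution is known only through its mean vector and covariance matrix, which may themselves be inexact. A classifier is then judged by its largest error probability over all distributions that agree with this information. One way to design a classifier is to optimize a decision boundary against both classes jointly. Another is to measure, for each class on its own, how well it explains the observation, and to compare the results. Bayesian and generative classifiers follow the second route. We ask how much robustness is lost by taking it.

The first route leads to the minimax probability machine of \citet{lanckriet}, which finds the best linear classifier through the Chebyshev inequality of \citet{marshall}. \citet{huang} extend it to weighted errors, \citet{frigyik} bound the worst-case Bayes error given moments, and \citet{magesh} construct minimax tests under general moment constraints. On the second route, \citet{nguyen19a,nguyen19b} replace the unknown likelihood by its maximum over an ambiguity set. \citet{nsb} define this set by a divergence on means and covariances, and they show that the resulting optimistic scores can be computed by univariate convex programs. Their classifiers extend the Mahalanobis distance classifier and quadratic discriminant analysis. They leave the score and the ambiguity set as design choices, and they do not bound the error probability over the ambiguity set.

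The closest earlier work on the limits of the second route comes from learning theory. \citet{goldberg} formalizes learners that process each class separately, and \citet{long} construct a problem that can be learned from samples discriminatively but not generatively. That separation does not address moment ambiguity, where there is no sampling error and both classes are completely specified. We know of no earlier lower bound in this setting that applies to all scores and exceeds the minimax error itself.

We adopt the model of \citet{nsb}. A class is described by nominal moments $\theta=(\mu,\Sigma)$ with $\Sigma\succ0$. The divergence from $\theta$ to $\theta'=(\mu',\Sigma')$ is
\[
\mathbb D(\theta\,\|\,\theta')=(\mu'-\mu)^\top\Sigma'^{-1}(\mu'-\mu)+\Tr[\Sigma\Sigma'^{-1}]-\log\det(\Sigma\Sigma'^{-1})-d .
\]
For a radius $\rho\ge0$, let $\U_\rho(\theta)=\{\theta':\mathbb D(\theta\,\|\,\theta')\le\rho\}$, and let $\BB_\rho(\theta)$ contain all distributions on $\R^d$ whose moments lie in $\U_\rho(\theta)$. The worst-case error of a Borel classifier $\C:\R^d\to\{0,1\}$ and the minimax error of the pair $(\theta_0,\theta_1)$ are
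\[
\Err(\C;\theta_0,\theta_1)=\max_{c\in\{0,1\}}\ \sup_{\QQ\in\BB_\rho(\theta_c)}\QQ(\C\ne c),
\qquad
\Err^\star(\theta_0,\theta_1)=\inf_\C\Err(\C;\theta_0,\theta_1).
\]
Averaging over $c$ instead of maximizing would change these quantities by a factor of at most two. The optimistic nonparametric score is
\[
\ell_\theta(x)=\sup_{\QQ\in\BB_\rho(\theta)}\QQ(\{x\}),
\]
and the optimistic classifier $\Aopt(\theta_0,\theta_1)$ outputs $1$ exactly when $\ell_{\theta_1}(x)/\ell_{\theta_0}(x)\ge1$. Our starting point is that this classifier approximates the minimax error within a factor of about $d$.

\begin{proposition}[Guarantee of the optimistic classifier]\label{prop:upper}
For every $\rho\ge0$ and every pair,
\[
\Err^\star(\theta_0,\theta_1)=\sup_{x\in\R^d}\min\{\ell_{\theta_0}(x),\ell_{\theta_1}(x)\}.
\]
If this value is at most $\eps<1$, then a linear classifier attains it, and the optimistic classifier has worst-case error at most $d\eps/(1-\eps)$.
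\end{proposition}

The proposition combines known ideas: the touching ellipsoids of \citet{lanckriet}, the shared atom of \citet{frigyik}, and the Markov inequality for the Mahalanobis distance \citep[see][]{navarro}. It raises the question whether a better score can remove the factor $d$. To state the question, call a map $\A$ from pairs $(\theta_0,\theta_1)$ to classifiers a \emph{procedure}, and for $\eps\in(0,1)$ define
\[
W_\eps(\A)=\sup\big\{\Err(\A(\theta_0,\theta_1);\theta_0,\theta_1):\ \Err^\star(\theta_0,\theta_1)\le\eps\big\}.
\]
An unrestricted procedure can achieve $W_\eps\le\eps$.

\begin{definition}[Class-wise procedure]\label{def:classwise}
A procedure is \emph{class-wise with a tuned threshold} if it outputs $1$ exactly when
\[
s_1(\theta_1,x)-s_0(\theta_0,x)\ge\tau(\theta_0,\theta_1),
\]
for some real-valued functions $s_0,s_1,\tau$ with $s_0,s_1$ Borel in $x$. It is \emph{class-wise with a fixed threshold} if $\tau\equiv0$. All three functions may depend on $d$, $\rho$ and $\eps$.
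\end{definition}

The scores need not be continuous, invariant or computable. After taking logarithms, the fixed-threshold family contains every ratio of positive optimistic scores, for any score function and any ambiguity set built from the moments of one class. Since $s_0$ and $s_1$ may differ, it accommodates class priors and any threshold $\tau(x)$ chosen before the classes are seen. It also contains the exact robust Bayes action of \citet[Proposition~1.1 and Appendix~A]{nsb}. That action corresponds to $s_c=\log(\pi_c^2f_c^{\max}f_c^{\min})$, where $\pi_c$ is the prior and $f_c^{\max}$, $f_c^{\min}$ are the optimistic and pessimistic likelihoods.

We establish three results.
\begin{itemize}
\item For known moments, every class-wise procedure with a fixed threshold has $W_\eps\ge\min\{1,(d-1)\eps\}$. As $\eps\downarrow0$, the factor $d$ of the optimistic classifier can thus be lowered at most to $d-1$.
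\item At every radius, the optimistic classifier is optimal among these procedures up to a factor $d/(d-1)$ as $\eps\downarrow0$. Its loss relative to the minimax error vanishes in high dimension exactly when $\rho-\log d\to\infty$.
\item For known moments, a tuned threshold still loses a factor of order $d$ for every score. For the optimistic scores, the best tuning loses a factor $d/8+O(\sqrt d)$.
\end{itemize}
The appendix contains the proofs.

\medskip\noindent\textbf{Notations.} We assume $d\ge3$ throughout. The Euclidean norm is $\|\cdot\|$, the standard basis is $e_1,\dots,e_d$, and $\vol$ is the Lebesgue measure. For $\theta=(\mu,\Sigma)$, we write $m_\theta(x)=\|\Sigma^{-1/2}(x-\mu)\|$ for the Mahalanobis distance and $E_\theta(r)=\{x:m_\theta(x)<r\}$ for the open ellipsoid of radius $r$.

\section{Geometry of the Moment Ambiguity Set}\label{sec:geometry}

We first translate the condition $\Err^\star\le\eps$ into a statement about ellipsoids. Let $f(\lambda)=\lambda^{-1}+\log\lambda-1\ge0$. If $\Sigma$ has eigenvalues $\lambda_1,\dots,\lambda_d$, then
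\begin{equation}\label{eq:D}
\mathbb D\big((0,I_d)\,\|\,(\mu,\Sigma)\big)=\mu^\top\Sigma^{-1}\mu+\sum_{i=1}^df(\lambda_i).
\end{equation}
The largest total variance that the ambiguity set allows in $k$ standardized directions is
\begin{equation}\label{eq:T}
T_k=\max\Big\{\sum_{i=1}^k\lambda_i:\ \lambda_i>0,\ \sum_{i=1}^kf(\lambda_i)\le\rho\Big\}.
\end{equation}
We write $\Lambda=\Lambda(\rho)=T_1$. This is the solution in $[1,\infty)$ of $f(\Lambda)=\rho$, so $e^\rho\le\Lambda\le e^{\rho+1}$. When $\rho=0$ we have $T_k=k$.

\begin{lemma}[Level sets of the optimistic score]\label{lem:level}
There is a continuous, positive, nonincreasing function $\psi$ with $\psi(0)=1$ and $\lim_{t\to\infty}t^2\psi(t)=\Lambda$ such that $\ell_\theta(x)=\psi(m_\theta(x))$ for all $\theta$ and $x$. If $\rho=0$, then $\psi(t)=1/(1+t^2)$.
\end{lemma}

From now on we set $r=r(\eps)=\min\{t\ge0:\psi(t)\le\eps\}$. Then $\{\ell_\theta>\eps\}=E_\theta(r)$, and Proposition~\ref{prop:upper} gives
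\begin{equation}\label{eq:disjoint}
\Err^\star(\theta_0,\theta_1)\le\eps\quad\Longleftrightarrow\quad E_{\theta_0}(r)\cap E_{\theta_1}(r)=\emptyset .
\end{equation}
Because $\psi(r)=\eps$, we have $\eps r^2\to\Lambda$ as $\eps\downarrow0$. When $\rho=0$, we have $r^2=(1-\eps)/\eps$.

Each of our lower bounds finds two disjoint ellipsoids and a set of misclassified points that spreads in many directions around one of them. The next lemma turns such points into an unfavorable distribution.

\begin{lemma}[Moment completion]\label{lem:complete}
Let $\nu$ be a distribution on $\R^d$ with mean $g$ and second moment matrix $V=\int zz^\top\,\mathrm d\nu$. If $p\in(0,1)$ and
\begin{equation}\label{eq:complete}
pV+\frac{p^2}{1-p}\,gg^\top\prec\Sigma',
\end{equation}
then there is a nondegenerate Gaussian distribution $\nu'$ such that $p\nu+(1-p)\nu'$ has mean $0$ and covariance $\Sigma'$. Condition~\eqref{eq:complete} holds in particular if $\frac p{1-p}V\prec\Sigma'$.
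\end{lemma}

\section{Class-wise Scores with a Fixed Threshold}\label{sec:fixed}

The optimistic classifier performs worst when a very small ball touches a large one. It then assigns to the small class little more than its own ball, so this class can escape in all $d$ directions. This example has a simple remedy. For isotropic covariances $\sigma^2I_d$, the power diagram score $r^2\sigma^2-\|x-\mu\|^2$ \citep{aurenhammer} separates any two disjoint balls $E_\theta(r)$ by a hyperplane, and it has worst-case error at most $\eps$. Our main theorem shows that no such remedy exists for general covariances.

\begin{theorem}[Lower bound for all scores]\label{thm:main}
For every $\rho\ge0$ and $\eps\in(0,1)$, every class-wise procedure $\A$ with a fixed threshold satisfies
\[
W_\eps(\A)\ge\min\Big\{1,\ \frac{T_{d-1}}{r^2+\Lambda}\Big\}.
\]
The bound remains valid if the nominal covariances are required to be diagonal and the error of $\A$ is evaluated only on distributions with a Lebesgue density.
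\end{theorem}

The proof uses a single property of scores: at each point $x$, they rank all classes. We cover $\R^d$ with classes of $O(dK)$ types, spanning $K$ scales, and we let each class compete only at certain points just outside its ellipsoid. Every point has a winner, so some class wins a share of order $1/K$ of the region where it competes. On the other hand, a procedure with small error must leave holes in the winning set of every class at each of the $K$ scales. This makes the share exponentially small in $K$, a contradiction. The last step is the standard volume estimate for porous sets \citep[see][]{mattila}. The main difficulty is that a finite family of shapes has a smallest member, which cannot be perforated by still smaller ones. We resolve it by arranging the shapes in a cycle, where each shape is thinner than its predecessor in $d-1$ directions and longer in the remaining one.

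\begin{corollary}[Known moments]\label{cor:known}
If $\rho=0$, then every class-wise procedure $\A$ with a fixed threshold satisfies
\[
W_\eps(\A)\ge\min\{1,(d-1)\eps\},\qquad\text{while}\qquad W_\eps(\Aopt)=\min\Big\{1,\frac{d\eps}{1-\eps}\Big\}.
\]
\end{corollary}

Corollary~\ref{cor:known} locates the point at which class-wise scoring ceases to give any guarantee. If $\eps<1/(d+1)$, then $W_\eps(\Aopt)<1$. If $\eps\ge1/(d-1)$, then every choice of scores misclassifies one class with probability arbitrarily close to one, on pairs for which a linear classifier errs with probability at most $\eps$.

We next turn to positive radii. Let $W^{\mathrm{fix}}_\eps$ be the infimum of $W_\eps(\A)$ over all class-wise procedures with a fixed threshold.

\begin{theorem}[Price of class-wise scoring at every radius]\label{thm:radius}
For every $\rho\ge0$,
\[
1+\frac{d-2}{\Lambda}\le\frac{T_{d-1}}{\Lambda}\le\liminf_{\eps\downarrow0}\frac{W_\eps^{\mathrm{fix}}}{\eps}
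\le\limsup_{\eps\downarrow0}\frac{W_\eps(\Aopt)}{\eps}\le\frac{T_d}{\Lambda}\le1+\frac{d-1+\sqrt{2d\rho}}{\Lambda}.
\]
Moreover, $T_d\le\frac d{d-1}T_{d-1}$.
\end{theorem}

As $d\to\infty$, the limits in Theorem~\ref{thm:radius} tend to one if and only if $\rho-\log d\to\infty$. The reason is that a large radius lets the adversary place almost all of the variance in one direction, which harms a linear classifier as much as any other. The loss thus disappears because the minimax benchmark deteriorates. \citet{nsb} calibrate the radius to $\rho\approx d^2/(2n)$ for a class with $n$ samples. Under this calibration, the transition occurs at $n\approx d^2/(2\log d)$.

\section{Class-wise Scores with a Tuned Threshold}\label{sec:tuned}

In their experiments, \citet{nsb} choose the threshold after seeing both classes. The scores then no longer induce a ranking of the classes at a point, and Theorem~\ref{thm:main} does not apply. However, the threshold cancels when two observations are compared, so the differences $s_c(\theta,x)-s_c(\theta,y)$ rank the classes at each \emph{pair} of points. We exploit this ranking through a cycle of the kind found in Condorcet's voting paradox. Throughout this section, $\kappa=\lfloor(d-1)/2\rfloor$.

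\begin{theorem}[Lower bound for all scores and thresholds]\label{thm:tuned}
For every $\rho\ge0$ and $\eps\in(0,1)$, every class-wise procedure $\A$ with a tuned threshold satisfies
\[
W_\eps(\A)\ge\frac{\kappa}{\kappa+49r^2}\ge\frac{d-2}{d-2+98r^2}.
\]
The bound already holds on an explicit finite family of pairs whose covariances are diagonal with condition number at most $d^2/4$.
\end{theorem}

As $\eps\downarrow0$, the loss is therefore at least $(d-2)/(98\Lambda)$. It is also at least one, because two tangent balls $E_\theta(r)$ have minimax error exactly $\eps$. Together with Theorem~\ref{thm:radius}, this shows that the price of class-wise scoring is of order $1+de^{-\rho}$, uniformly in $d$ and $\rho$, with or without tuning.

For the scores of \citet{nsb} we can identify the leading constant. Call a procedure \emph{distance-based} if its output at $x$ is a function of $\theta_0$, $\theta_1$, $m_{\theta_0}(x)$ and $m_{\theta_1}(x)$. By affine invariance, both the nonparametric and the Gaussian optimistic score depend on $x$ only through $m_\theta(x)$. Both classifiers are therefore distance-based, even when the threshold and the two radii used inside the scores are tuned to the pair.

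\begin{theorem}[Best tuning of the optimistic scores]\label{thm:eight}
Let $\rho=0$ and $\eps\in(0,1)$.
\begin{enumerate}
\item[(i)] Every distance-based procedure $\A$ satisfies $W_\eps(\A)\ge\min\big\{1,\frac{\kappa}{4}\cdot\frac{\eps}{1-\eps}\big\}$.
\item[(ii)] For every pair with $\Err^\star\le\eps$, there is a threshold $\tau>0$ such that the classifier that outputs $1$ exactly when $\ell_{\theta_1}(x)/\ell_{\theta_0}(x)\ge\tau$ has worst-case error at most
\[
\Big(1+\sqrt{\tfrac{d+6}{8}}\Big)^2\frac{\eps}{1-\eps}.
\]
\end{enumerate}
\end{theorem}

In high dimension, tuning the threshold thus improves the guarantee by a factor of eight. Tuning the radii as well, or combining the two scores nonlinearly, brings no further gain to leading order.

We close this section with the scope of the lower bounds. They concern deterministic classifiers and a test distribution that is arbitrary within the ambiguity set. They also cover scores and thresholds computed from training samples, since one may fix for each $\theta$ a sample with moments $\theta$. They do not apply when the test distribution is known to equal the training distribution, because the sample then reveals more than two moments. Two constants remain undetermined. For known moments and $\eps\downarrow0$, the best factor over all scores lies between $d-1$ and $d$ for a fixed threshold, and between $(d-2)/98$ and $d/8+O(\sqrt d)$ for a tuned one.

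\section{Numerical Illustration}

Table~\ref{tab} evaluates the bounds for known moments in dimension $d=1000$. The entries are values of the formulas above and involve no simulation.

\begin{table}[ht]
\centering
\caption{Bounds on the worst-case error $W_\eps$, in percent, for $d=1000$ and $\rho=0$.}\label{tab}
\medskip
\begin{tabular}{llrrr}
\toprule
Procedure & Bound & $\eps=0.01\%$ & $\eps=0.1\%$ & $\eps=1\%$\\
\midrule
Best linear classifier & upper & 0.01 & 0.10 & 1.00\\
\midrule
Any score, fixed threshold & lower & 9.99 & 99.90 & 100\\
Optimistic score, fixed threshold & upper & 10.01 & 100 & 100\\
\midrule
Any score, tuned threshold & lower & 0.10 & 1.00 & 9.32\\
Any distance-based procedure & lower & 1.24 & 12.48 & 100\\
Optimistic score, tuned threshold & upper & 1.50 & 14.94 & 100\\
\bottomrule
\end{tabular}
\end{table}

\appendix

\section{Proofs of Sections~\ref{sec:intro} and~\ref{sec:geometry}}

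We use the following published facts. The divergence $\mathbb D$ is invariant under invertible affine maps of $\R^d$, the set $\U_\rho(\theta)$ is compact, and
\begin{equation}\label{eq:score}
\ell_\theta(x)=\max_{\theta'\in\U_\rho(\theta)}\frac1{1+m_{\theta'}(x)^2}
\end{equation}
\citep[Section~2, Lemma~C.1 and Theorem~3.1]{nsb}. If $\QQ$ has moments $\theta'$ and $H$ is closed and convex, then
\begin{equation}\label{eq:MO}
\QQ(H)\le\sup_{x\in H}\frac1{1+m_{\theta'}(x)^2}
\end{equation}
\citep{marshall,bertsimas}. By affine invariance, if $LL^\top=\Sigma$, then $z\mapsto\mu+Lz$ maps $\BB_\rho(0,I_d)$ onto $\BB_\rho(\mu,\Sigma)$. We refer to $z$ as standardized coordinates.

\begin{proof}[Proof of Lemma~\ref{lem:level}]
Let $\U=\U_\rho(0,I_d)$. Affine invariance, which includes rotations, gives $\ell_\theta(x)=\psi(m_\theta(x))$ with
\[
\psi(t)=\max_{\theta'\in\U}\big(1+m_{\theta'}(te_1)^2\big)^{-1}.
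\]
This function is positive, satisfies $\psi(0)=1$, and is continuous because $\U$ is compact. If $(\mu,\Sigma)\in\U$ and $\alpha\in[0,1]$, then $(\alpha\mu,\Sigma)\in\U$ by~\eqref{eq:D}, and $m_{(\alpha\mu,\Sigma)}(\alpha te_1)=\alpha\,m_{(\mu,\Sigma)}(te_1)$. Hence $\psi(\alpha t)\ge\psi(t)$.

As $t\to\infty$, the quantity $t^{-2}(1+m_{(\mu,\Sigma)}(te_1)^2)$ converges to $e_1^\top\Sigma^{-1}e_1$ uniformly on $\U$. The minimum of this limit over $\U$ is $1/\Lambda$, because all eigenvalues of $\Sigma$ are at most $\Lambda$ and $(0,\diag(\Lambda,1,\dots,1))\in\U$. Thus $t^2\psi(t)\to\Lambda$. For $\rho=0$, the set $\U$ is a singleton.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $\delta=\sup_x\min_c\ell_{\theta_c}(x)>0$. At any $x$, a classifier is wrong for one class $c$, so its worst-case error is at least $\ell_{\theta_c}(x)$. Hence $\Err^\star\ge\delta$, with equality if $\delta=1$.

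If $\delta<1$, then by Lemma~\ref{lem:level} the sets $\{\ell_{\theta_c}>\delta\}$ are disjoint nonempty open ellipsoids. They lie strictly on opposite sides of a hyperplane. The corresponding linear classifier errs for class $c$ only within a closed half-space on which $\ell_{\theta_c}\le\delta$. By~\eqref{eq:score} and~\eqref{eq:MO}, this half-space has probability at most $\delta$ under every $\QQ\in\BB_\rho(\theta_c)$.

Finally, suppose that $\delta\le\eps<1$. If the optimistic classifier errs for class $c$ at $x$, then
\begin{equation}\label{eq:errset}
\ell_{\theta_c}(x)=\min\{\ell_{\theta_0}(x),\ell_{\theta_1}(x)\}\le\eps .
\end{equation}
If $\QQ$ has moments $\theta'\in\U_\rho(\theta_c)$, then~\eqref{eq:score} and~\eqref{eq:errset} imply $m_{\theta'}(x)^2\ge(1-\eps)/\eps$. Since $m_{\theta'}^2$ has mean $d$ under $\QQ$, the Markov inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
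Let $\nu'$ have mean $-pg/(1-p)$ and covariance $(1-p)^{-1}\big(\Sigma'-pV-\frac{p^2}{1-p}gg^\top\big)\succ0$. The mixture has mean $0$ and second moment matrix $\Sigma'$. The last claim follows from $gg^\top\preceq V$.
\end{proof}

\section{Proofs of Section~\ref{sec:fixed}}

For $z\in\R^d$, write $\bar z=(z_1,\dots,z_{d-1})$. We first show that a prescribed finite pattern of errors can be forced on any scores.

\begin{lemma}[Unavoidable error patterns]\label{lem:pattern}
Let $r,\gamma>0$ and $t\in\R$. Let $Z\subset\R^d$ be a finite nonempty set with $z_1=t$ and $\|\bar z\|>r$ for all $z\in Z$. For every class-wise procedure $\A$ with a fixed threshold, there exist a pair $(\theta_0,\theta_1)$ with diagonal covariances, a label $c$, and a matrix $L$ with $LL^\top=\Sigma_c$ such that
\begin{enumerate}
\item[(a)] $E_{\theta_0}(r)\cap E_{\theta_1}(r)=\emptyset$;
\item[(b)] for every $z\in Z$, the classifier $\A(\theta_0,\theta_1)$ outputs $1-c$ on a subset of positive volume of $\mu_c+L(z+[-\gamma,\gamma]^d)$.
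\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pattern}]
Decreasing $\gamma$ only strengthens the claim. We may therefore assume that, for some $\eta>0$, the set $\Omega=Z+[-\gamma,\gamma]^d$ satisfies $\|\bar u\|\ge r+\eta$ for all $u\in\Omega$. Put $\beta=\gamma/2$. Choose $R\ge\max\{r,\gamma\}$ with $\Omega\subset[-R,R]^d$, and then an integer $N\ge2$ with
\begin{equation}\label{eq:N}
2R/N\le\beta,\qquad 3R\sqrt d/N<\eta .
\end{equation}
Finally, choose an integer $K$ so large that
\begin{equation}\label{eq:K}
2dK\,(2R/\beta)^d\,(1-N^{1-d})^K<1 .
\end{equation}
Suppose that the conclusion of the lemma fails.

\medskip\noindent\emph{Step 1: a family of classes.} A \emph{type} is a pair $(j,k)$ with $j\in\Z/2d\Z$ and $k\in\{1,\dots,K\}$. Define the invertible matrix $L_{j,k}$ by
\[
L_{j,k}\,e_i=N^{-(iK+k)}\,e_{j-i},\qquad i=1,\dots,d,
\]
where the subscript $j-i$ is read modulo $d$. A \emph{site} is a triple $a=(j,k,\mu)$ with $\mu\in L_{j,k}(\beta\Z^d)$. Its label, nominal moments and standardized coordinates are
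\[
c_a=j\bmod2,\qquad \theta_a=(\mu,L_{j,k}L_{j,k}^\top),\qquad \phi_a(x)=L_{j,k}^{-1}(x-\mu).
\]
The covariance is diagonal, and $m_{\theta_a}(x)=\|\phi_a(x)\|$. The \emph{territory} of $a$ is $\phi_a^{-1}(\Omega)$. By the choice of the lattice,
\begin{equation}\label{eq:lattice}
\text{for all }x,\zeta\in\R^d,\text{ each type has a site $a$ with }\|\phi_a(x)-\zeta\|_\infty\le\beta .
\end{equation}
Taking $\zeta\in Z$ shows that every point lies in some territory. Since $\Omega$ is bounded, every point lies in only finitely many.

\medskip\noindent\emph{Step 2: winners.} Among the sites $a$ whose territory contains $x$, the \emph{winner} at $x$ is the one with the largest score $s_{c_a}(\theta_a,x)$. Ties are broken first in favor of label $1$, and then by a fixed enumeration of the sites. The sets $S_b=\{x:b\text{ wins at }x\}$ are Borel and partition $\R^d$. The tie-breaking rule agrees with Definition~\ref{def:classwise}, so the following holds.
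\begin{quote}
$(\ast)$ If $c_a\ne c_b$, then the classifier that $\A$ assigns to $\theta_a$ and $\theta_b$, with labels $c_a$ and $c_b$, outputs $c_b$ at every point of $S_b$ in the territory of $a$.
\end{quote}

\noindent\emph{Step 3: every winning set has holes at $K$ scales.} Fix a site $b$ of type $(j,k)$, and let $S=\phi_b(S_b)\subset\Omega$. For $n=1,\dots,K+1$, put $h_n=N^{-(K+n-k)}\le1/N$. Divide $[-R,R]^{d-1}$ into congruent closed cubes of side $2Rh_n$. For each such cube $C$, call $C\times[-R,R]$ a \emph{column of level $n$}. A column of level $n\le K$ is the union of $N^{d-1}$ columns of level $n+1$, its \emph{children}.

We claim that every column of level $n\le K$ has a child whose intersection with $S$ has volume zero. This is clear if the column misses $S$. Otherwise, let $u^*$ be a point of $S$ in the column, and let $w$ be the center of its base $C$. The definition of the matrices gives
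\[
L_{j,k}\,e_i=h_n^{-1}L_{j+1,n}\,e_{i+1}\quad(1\le i\le d-1),\qquad L_{j,k}\,e_d=H^{-1}L_{j+1,n}\,e_1,
\]
where $H=N^{(d-1)K+k-n}\ge N$. Apply~\eqref{eq:lattice} with $x=\phi_b^{-1}(w,0)$ and $\zeta=te_1$. We obtain a site $a$ of type $(j+1,n)$ for which the change of coordinates $\Phi=\phi_a\circ\phi_b^{-1}$ is
\begin{equation}\label{eq:Phi}
\Phi(u)=\xi+\Big(t+\frac{u_d}{H},\ \frac{\bar u-w}{h_n}\Big),\qquad\text{with }\|\xi\|_\infty\le\beta .
\end{equation}
Note that $c_a\ne c_b$.

The ellipsoids $E_{\theta_a}(r)$ and $E_{\theta_b}(r)$ are disjoint. Indeed, if $\|\Phi(u)\|<r$, then~\eqref{eq:Phi} gives $\|\bar u-w\|_\infty\le(r+\beta)h_n\le2Rh_n$. Since $\|\bar u^*-w\|_\infty\le Rh_n$, it follows from~\eqref{eq:N} that $\|\bar u-\bar u^*\|\le3R\sqrt d/N<\eta$. As $u^*\in\Omega$, we conclude that $\|u\|\ge\|\bar u\|>r$.

For each $z\in Z$, the point $w+h_n(z_2,\dots,z_d)$ belongs to $C$. Let $P_z$ be a child whose base contains this point. The base of $P_z$ has side $2Rh_n/N$, and $|u_d|/H\le R/N$ on $P_z$. Since $z_1=t$, we obtain from~\eqref{eq:N} and~\eqref{eq:Phi} that
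\[
\|\Phi(u)-z\|_\infty\le\beta+2R/N\le\gamma\qquad\text{for all }u\in P_z .
\]
Hence $\phi_b^{-1}(S\cap P_z)$ is contained in $\phi_a^{-1}(z+[-\gamma,\gamma]^d)$, which is part of the territory of $a$. By $(\ast)$, the classifier for $a$ and $b$ outputs $c_b=1-c_a$ on $\phi_b^{-1}(S\cap P_z)$. If $S\cap P_z$ had positive volume for every $z\in Z$, then (a) and (b) would hold with $c=c_a$ and $L=L_{j+1,n}$. We assumed that they do not, so some $S\cap P_z$ has volume zero. This proves the claim.

By the claim, the total volume of the columns that meet $S$ in positive volume is multiplied by at most $1-N^{1-d}$ from each level to the next. At level $1$ it is at most $(2R)^d$. Therefore
\begin{equation}\label{eq:porous}
\vol(S_b)\le|\det L_{j,k}|\,(2R)^d\,(1-N^{1-d})^K .
\end{equation}

\noindent\emph{Step 4: counting.} As $M\to\infty$, the number of sites of type $(j,k)$ whose territory meets $[0,M]^d$ is at most $(1+o(1))M^d/(\beta^d|\det L_{j,k}|)$. There are $2dK$ types, and the sets $S_b$ cover $[0,M]^d$. Summing~\eqref{eq:porous} gives
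\[
M^d\le(1+o(1))\,M^d\cdot2dK\,(2R/\beta)^d\,(1-N^{1-d})^K,
\]
which contradicts~\eqref{eq:K}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda_1,\dots,\lambda_{d-1}$ attain $T_{d-1}$ in~\eqref{eq:T}, and set $\Sigma'=\diag(\lambda_1,\dots,\lambda_{d-1},1)$. Then $(0,\Sigma')\in\U_\rho(0,I_d)$ by~\eqref{eq:D}, and $\lambda_1\le\Lambda$. Fix $p$ with $0<p<\min\{1,T_{d-1}/(r^2+\Lambda)\}$. There is $\omega\in(0,1)$ such that $\omega^2(T_{d-1}-p\lambda_1)>pr^2$. Let $Z$ consist of the $2^{d-2}$ points
\[
\frac{\omega}{\sqrt p}\Big(\sqrt{(1-p)\lambda_1},\ \pm\sqrt{\lambda_2},\ \dots,\ \pm\sqrt{\lambda_{d-1}},\ 0\Big).
\]
These points have the same first coordinate and satisfy $\|\bar z\|^2=\omega^2(T_{d-1}-p\lambda_1)/p>r^2$. The mean $g$ and the second moment matrix $V$ of the uniform distribution on $Z$ satisfy
\[
pV+\frac{p^2}{1-p}\,gg^\top=\omega^2\diag(\lambda_1,\dots,\lambda_{d-1},0)\prec\Sigma'.
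\]
By continuity, there is $\gamma>0$ such that~\eqref{eq:complete} continues to hold when each atom $z$ is replaced by an arbitrary distribution on $z+[-\gamma,\gamma]^d$.

Apply Lemma~\ref{lem:pattern} with this $Z$ and $\gamma$. The resulting pair has $\Err^\star\le\eps$ by~\eqref{eq:disjoint}. In the standardized coordinates of class $c$, replace each atom $z$ by the uniform distribution on the misclassified part of $z+[-\gamma,\gamma]^d$, and call the resulting distribution $\nu$. Lemma~\ref{lem:complete} yields a distribution $p\nu+(1-p)\nu'\in\BB_\rho(0,I_d)$ that has a density. Its image under $z\mapsto\mu_c+Lz$ belongs to $\BB_\rho(\theta_c)$ and is misclassified with probability at least $p$. Letting $p$ increase to its upper limit proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:known}]
For $\rho=0$, we have $T_{d-1}=d-1$ and $r^2+\Lambda=1/\eps$, so the first claim follows from Theorem~\ref{thm:main}. Proposition~\ref{prop:upper} gives $W_\eps(\Aopt)\le\min\{1,d/r^2\}$.

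For the converse, take $\theta_0=(0,h^2I_d)$ and $\theta_1=(r(1+h)e_1,I_d)$, which satisfy~\eqref{eq:disjoint}. Fix $r'>r$. At the $2d$ points $\pm hr'e_i$, we have $m_{\theta_0}=r'$, while $m_{\theta_1}\to r$ as $h\downarrow0$. For small $h$, all of these points receive label $1$. In the standardized coordinates of class $0$, their uniform distribution has $g=0$ and $V=(r'^2/d)I_d$. Lemma~\ref{lem:complete} with $\Sigma'=I_d$ applies to every $p<\min\{1,d/r'^2\}$. It remains to let $r'\downarrow r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
The first inequality follows by taking $(\Lambda,1,\dots,1)$ in~\eqref{eq:T}. The second follows from Theorem~\ref{thm:main} and $\eps r^2\to\Lambda$. The third holds because $\Aopt$ is class-wise with a fixed threshold.

For the fourth, let $B$ be the largest norm of a mean vector in the compact set $\U_\rho(0,I_d)$. By~\eqref{eq:errset}, the optimistic classifier errs for class $c$ only where $m_{\theta_c}\ge r$. By~\eqref{eq:D}, every covariance matrix in $\U_\rho(0,I_d)$ has trace at most $T_d$. The Markov inequality in standardized coordinates thus gives $W_\eps(\Aopt)\le T_d/(r-B)^2$ whenever $r>B$. We then divide by $\eps$ and let $\eps\downarrow0$.

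For the fifth, let $y(s)=\Lambda(s)-1$ for $s\ge0$. Since $f(1+y)=\int_0^yv(1+v)^{-2}\,\mathrm dv\le y^2/2$, we have $y(s)\ge\sqrt{2s}$, and $y'=y+2+1/y$ for $s>0$. The function $G(s)=\int_0^s(y(v)+2)\,\mathrm dv$ therefore satisfies
\[
G(s)\le y(s)\le G(s)+\sqrt{2s}.
\]
It is increasing and convex with $G(0)=0$, and hence superadditive. If $\lambda_1,\dots,\lambda_d$ attain $T_d$ and $\rho_i=f(\lambda_i)$, then $\lambda_i\le1+y(\rho_i)$, and
\[
T_d\le d+\sum_{i=1}^d\big(G(\rho_i)+\sqrt{2\rho_i}\big)\le d+G(\rho)+\sqrt{2d\rho}\le\Lambda+d-1+\sqrt{2d\rho}.
\]
Finally, discarding the smallest $\lambda_i$ shows that $T_{d-1}\ge(1-1/d)T_d$.
\end{proof}

\section{Proofs of Section~\ref{sec:tuned}}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}]
We work with the vertices $\{-r,r\}^{2\kappa+1}$ of a cube, padded with a zero coordinate if $d$ is even. For a vertex $u$, let $u\oplus i$ be the vertex obtained by changing the sign of coordinate $i$. For a set $F\subset\{1,\dots,2\kappa+1\}$ of size $\kappa$, define the nominal moments $\theta(u,F)$ as follows. The mean is $u$ with the coordinates in $F$ set to zero. The covariance is diagonal, with entries $\kappa^2$ on $F$ and $1$ elsewhere. Thus $\theta(u,F)$ does not depend on the coordinates of $u$ in $F$, and its condition number is $\kappa^2\le d^2/4$.

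\medskip\noindent\emph{Step 1: a random cycle of six classes.} Draw a uniformly random vertex $x$. Independently, draw a uniformly random ordered partition of $\{1,\dots,2\kappa+1\}$ into three singletons $\{i_0\},\{i_1\},\{i_2\}$ and two sets $J_0,J_1$ of size $\kappa-1$. Subscripts of $i$ are read modulo $3$, and subscripts of $J$ modulo $2$. Put $y=x\oplus i_0\oplus i_1\oplus i_2$. For $t\in\Z/6\Z$, define
\[
F_t=J_t\cup\{i_t\},\qquad u_t=x\oplus i_{t+1},\qquad v_t=u_t\oplus i_{t+2},\qquad \vartheta_t=\theta(u_t,F_t),
\]
and give $\vartheta_t$ the label $c_t=t\bmod2$. The sets $F_t$, $F_{t+1}$ and $\{i_{t+2}\}$ partition $\{1,\dots,2\kappa+1\}$. Since $v_t=u_{t+1}\oplus i_{t+1}$ and $i_{t+1}\in F_{t+1}$, we have
\begin{equation}\label{eq:cycle}
\vartheta_{t+1}=\theta(v_t,F_{t+1}),\qquad x=u_t\oplus i_{t+1},\qquad y=v_t\oplus i_t .
\end{equation}
In coordinate $i_{t+2}$, the classes $\vartheta_t$ and $\vartheta_{t+1}$ have unit variances and opposite means $\pm r$. They therefore satisfy~\eqref{eq:disjoint}. Let $\C_t$ be the classifier that $\A$ assigns to these two classes with labels $c_t$ and $c_{t+1}$.

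\medskip\noindent\emph{Step 2: some pair in the cycle makes an error.} Let $\Delta_t=s_{c_t}(\vartheta_t,x)-s_{c_t}(\vartheta_t,y)$. Suppose that $\C_t(x)=c_t$ and $\C_t(y)=c_{t+1}$. If $t$ is even, this means
\[
s_1(\vartheta_{t+1},x)-s_0(\vartheta_t,x)<\tau(\vartheta_t,\vartheta_{t+1})\le s_1(\vartheta_{t+1},y)-s_0(\vartheta_t,y).
\]
If $t$ is odd, it means
\[
s_1(\vartheta_t,x)-s_0(\vartheta_{t+1},x)\ge\tau(\vartheta_{t+1},\vartheta_t)>s_1(\vartheta_t,y)-s_0(\vartheta_{t+1},y).
\]
In both cases $\Delta_t>\Delta_{t+1}$. This cannot hold for all $t\in\Z/6\Z$. Hence at least one of the twelve events $\{\C_t(x)\ne c_t\}$ and $\{\C_t(y)\ne c_{t+1}\}$ always occurs, and one of them has probability at least $1/12$.

\medskip\noindent\emph{Step 3: one pair makes many errors.} Suppose first that this event is $\{\C_t(x)\ne c_t\}$. The triple $(u_t,F_t,F_{t+1})$ determines $i_{t+2}$, $v_t$, $\vartheta_t$, $\vartheta_{t+1}$ and $\C_t$. The vertex $u_t$ is uniform and independent of the partition. Conditionally on the triple, $i_{t+1}$ is therefore uniform on $F_{t+1}$, and $i_t$ is uniform on $F_t$. By~\eqref{eq:cycle}, for some value of the triple there are $n\ge\kappa/12$ indices $i\in F_{t+1}$ with $\C_t(u_t\oplus i)\ne c_t$.

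In the standardized coordinates of $\vartheta_t$, these $n$ points have the form $\pm2re_i+w$. Here $w$ is a common vector supported on $F_t$ with $\|w\|^2=r^2/\kappa$. The second moment matrix $V$ of their uniform distribution has two nonzero diagonal blocks, $(4r^2/n)I_n$ and $ww^\top$. The largest eigenvalue of a positive semidefinite matrix is at most the sum of the largest eigenvalues of its diagonal blocks. Thus
\[
V\preceq\Big(\frac{4r^2}{n}+\frac{r^2}{\kappa}\Big)I_d\preceq\frac{49r^2}{\kappa}I_d .
\]
Lemma~\ref{lem:complete} with $\Sigma'=I_d$ applies to every $p<\kappa/(\kappa+49r^2)$. It yields a distribution with moments $\vartheta_t$ that is misclassified with probability at least $p$.

If the event is $\{\C_t(y)\ne c_{t+1}\}$, the same argument applies to the class $\vartheta_{t+1}=\theta(v_t,F_{t+1})$ and the points $v_t\oplus i$ with $i\in F_t$. The second inequality of the theorem follows from $\kappa\ge(d-2)/2$.
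\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eight}]
Recall that $r^2=(1-\eps)/\eps$, and abbreviate $m_c=m_{\theta_c}$.

\medskip\noindent\emph{Part (i).} Let $F_0,F_1\subset\{1,\dots,d-1\}$ be disjoint sets of size $\kappa$, and let $\lambda>1$. Set $\mu_0=-re_d$ and $\mu_1=re_d$. Let $\Sigma_c$ be diagonal, with entries $\lambda$ on $F_c$ and $1$ elsewhere. This pair satisfies~\eqref{eq:disjoint}. Put $\alpha^2=4r^2/(1-1/\lambda)$ and
\[
X_c=\{\mu_c\pm\alpha e_i:\ i\in F_{1-c}\}.
\]
On $X_c$, we have $m_c^2=\alpha^2$ and $m_{1-c}^2=4r^2+\alpha^2/\lambda=\alpha^2$. A distance-based procedure therefore gives the same label to all points of $X_0\cup X_1$. For one class $c$, it misclassifies all of $X_c$. In standardized coordinates, the uniform distribution on $X_c$ has $g=0$ and $V\preceq(\alpha^2/\kappa)I_d$. Lemma~\ref{lem:complete} with $\Sigma'=I_d$ applies to every $p<\min\{1,\kappa/\alpha^2\}$. Letting $\lambda\to\infty$ proves (i).

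\medskip\noindent\emph{Part (ii).} By~\eqref{eq:disjoint} and the separation theorem, there is $v\ne0$ such that $v^\top(\mu_1-\mu_0)\ge r(\sigma_0+\sigma_1)$, where $\sigma_c^2=v^\top\Sigma_cv$. We scale $v$ so that $\sigma_0+\sigma_1=1$. The classifier with threshold $\tau$ outputs $1$ exactly when $1+m_0^2\ge\tau(1+m_1^2)$. Let $k_0(\tau)$ and $k_1(\tau)$ be the numbers of positive and of negative eigenvalues of $\Sigma_0^{-1}-\tau\Sigma_1^{-1}$, and define
\[
a_0(\tau)=\sigma_1^2\,(k_0(\tau)+3)/\tau,\qquad a_1(\tau)=\sigma_0^2\,(k_1(\tau)+3)\,\tau .
\]
We claim that the error for class $c$ is at most $(1+\sqrt{a_c(\tau)})^2/r^2$.

Let $X$ have moments $\theta_0$. Put
\[
z=\Sigma_0^{-1/2}(X-\mu_0),\quad M=\Sigma_1^{-1/2}\Sigma_0^{1/2},\quad w=\Sigma_1^{-1/2}(\mu_1-\mu_0),\quad q=\Sigma_1^{1/2}v/\sigma_1 .
\]
Then $\|q\|=1$ and $m_1(X)=\|w-Mz\|$. If $P$ is the orthogonal projection onto $\{q,w\}^\perp$, then
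\[
m_1(X)^2\ge\big(v^\top(\mu_1-X)\big)^2/\sigma_1^2+\|PMz\|^2 .
\]
The matrix $I_d-\tau M^\top M$ is congruent to $\Sigma_0^{-1}-\tau\Sigma_1^{-1}$, so it has $k_0(\tau)$ positive eigenvalues. The matrix $I_d-\tau M^\top PM$ differs from it by a matrix of rank at most two, and all its eigenvalues are at most one. Hence $I_d-\tau M^\top PM\preceq\Pi$ for an orthogonal projection $\Pi$ of rank at most $k_0(\tau)+2$. If $X$ receives label $1$, it follows that
\[
1+\|\Pi z\|^2\ge\tau\big(v^\top(\mu_1-X)\big)^2/\sigma_1^2,
\]
and consequently
\[
r\le v^\top(\mu_1-\mu_0)\le\sigma_1\sqrt{(1+\|\Pi z\|^2)/\tau}+|v^\top(X-\mu_0)| .
\]
By the Minkowski inequality, the right-hand side has $L^2$ norm at most $\sqrt{a_0(\tau)}+\sigma_0\le\sqrt{a_0(\tau)}+1$. The Markov inequality proves the claim for class $0$. Exchanging the classes and replacing $\tau$ by $1/\tau$ proves it for class $1$.

It remains to choose $\tau$. Since $\sigma_0\sigma_1\le1/4$ and $k_0+k_1\le d$, we have $a_0(\tau)a_1(\tau)\le((d+6)/8)^2$ for every $\tau$. The two sets $\{\tau>0:a_c(\tau)\le(d+6)/8\}$, $c\in\{0,1\}$, thus cover $(0,\infty)$. They are closed in $(0,\infty)$, because $k_0$ and $k_1$ are lower semicontinuous. The first contains all large $\tau$, and the second contains all small $\tau$. As $(0,\infty)$ is connected, they have a common point, which is the required threshold.
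\end{proof}

\begin{thebibliography}{99}

\bibitem[Aurenhammer(1987)]{aurenhammer}
F.~Aurenhammer. Power diagrams: Properties, algorithms and applications. \emph{SIAM Journal on Computing}, 16(1):78--96, 1987.

\bibitem[Bertsimas and Popescu(2005)]{bertsimas}
D.~Bertsimas and I.~Popescu. Optimal inequalities in probability theory: A convex optimization approach. \emph{SIAM Journal on Optimization}, 15(3):780--804, 2005.

\bibitem[Frigyik and Gupta(2012)]{frigyik}
B.~A. Frigyik and M.~R. Gupta. Bounds on the Bayes error given moments. \emph{IEEE Transactions on Information Theory}, 58(6), 2012. arXiv:1105.2952.

\bibitem[Goldberg(2006)]{goldberg}
P.~W. Goldberg. Some discriminant-based PAC algorithms. \emph{Journal of Machine Learning Research}, 7:283--306, 2006.

\bibitem[Huang et~al.(2004)]{huang}
K.~Huang, H.~Yang, I.~King, M.~R. Lyu, and L.~Chan. The minimum error minimax probability machine. \emph{Journal of Machine Learning Research}, 5:1253--1286, 2004.

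\bibitem[Lanckriet et~al.(2002)]{lanckriet}
G.~R.~G. Lanckriet, L.~El~Ghaoui, C.~Bhattacharyya, and M.~I. Jordan. A robust minimax approach to classification. \emph{Journal of Machine Learning Research}, 3:555--582, 2002.

\bibitem[Long et~al.(2007)]{long}
P.~M. Long, R.~A. Servedio, and H.~U. Simon. Discriminative learning can succeed where generative learning fails. \emph{Information Processing Letters}, 103(4):131--135, 2007.

\bibitem[Magesh et~al.(2022)]{magesh}
A.~Magesh, Z.~Sun, V.~V. Veeravalli, and S.~Zou. Robust multi-hypothesis testing with moment-constrained uncertainty sets. arXiv:2210.12869, 2022.

\bibitem[Marshall and Olkin(1960)]{marshall}
A.~W. Marshall and I.~Olkin. Multivariate Chebyshev inequalities. \emph{Annals of Mathematical Statistics}, 31(4):1001--1014, 1960.

\bibitem[Mattila(1995)]{mattila}
P.~Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.

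\bibitem[Navarro(2014)]{navarro}
J.~Navarro. Can the bounds in the multivariate Chebyshev inequality be attained? \emph{Statistics \& Probability Letters}, 91:1--5, 2014.

\bibitem[Nguyen et~al.(2019a)]{nguyen19a}
V.~A. Nguyen, S.~Shafieezadeh-Abadeh, M.-C. Yue, D.~Kuhn, and W.~Wiesemann. Calculating optimistic likelihoods using (geodesically) convex optimization. In \emph{Advances in Neural Information Processing Systems}, 2019a. arXiv:1910.07817.

\bibitem[Nguyen et~al.(2019b)]{nguyen19b}
V.~A. Nguyen, S.~Shafieezadeh-Abadeh, M.-C. Yue, D.~Kuhn, and W.~Wiesemann. Optimistic distributionally robust optimization for nonparametric likelihood approximation. In \emph{Advances in Neural Information Processing Systems}, 2019b. arXiv:1910.10583.

\bibitem[Nguyen et~al.(2020)]{nsb}
V.~A. Nguyen, N.~Si, and J.~Blanchet. Robust Bayesian classification using an optimistic score ratio. In \emph{International Conference on Machine Learning}, 2020. arXiv:2007.04458.

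\end{thebibliography}
\end{document}
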